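# The Noise-Free Multi-armed Bandit Game via a Shuffled Deck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakamura, Helmbold and Warmuth proved that an adaptive adversary can force expected loss $K-1-O(1/T)$ in the $K$-arm, $T$-round bandit game with a lossless arm. We prove this in a few lines, using an adversary that deals the losses from a shuffled deck. Every player loses exactly $(K-1)T/(T+K-1)$ in expectation, which is at least their bound for all $K$ and $T$.

**Keywords:** Online learning · Bandit problem · Sampling without replacement

## 1 Introduction

This paper concerns the adversarial multi-armed bandit problem of Auer et al. [1] when some arm never incurs a loss. A player who abandons every arm seen to be lossy loses at most $K-1$. Nakamura, Helmbold and Warmuth [5] showed that an adaptive adversary can force $K-1-O(1/T)$. Their adversary, RepeatW&S, cuts the game into periods and computes in each the best moment to make new arms lossy. Their analysis proves an inequality for sums of conditional probabilities by induction on the period length, and then tunes the periods by Lagrange multipliers and rounding. The journal version [6] gives the tight order $K-\alpha-\Theta(1/T)$ for $\{0,1\}$ losses and $\alpha$ lossless arms. We refer to [6] only for that statement, and our comparisons of proofs and constants are with [5]. Filmus et al. [2] compare adaptive and oblivious adversaries in the related setting of multiclass classification with bandit feedback.

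We give an adversary that needs no periods, no optimization and no knowledge of the player. It keeps a face-down card on each arm and replaces a card only when its arm is chosen. Whatever the player does, it is then turning over cards of a shuffled deck, so its expected loss is the same in every round. This is the whole proof (Lemma 2 and Theorem 3). The resulting bound is at least that of the main theorem of [5] for all parameters (Corollary 5).

That theorem is stated for RepeatW&S in particular. To cover this form too, we add a short independent argument for RepeatW&S, which replaces the induction by a sum over disjoint events (Lemma 6).

The tools are classical. Lemma 2 is an instance of the principle of deferred decisions, and Remark 4 uses the averaging step of Yao's principle (see [4] for both). Hidden outcomes that change only when an arm is pulled are familiar from the reward-stack model of stochastic bandits [3]. Lemma 6 uses a last-visit decomposition, as in the theory of random walks. We know of no earlier use of a shared finite deck for this game. No result from the literature is used in the proofs.

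## 2 Problem Setting

Let $K\ge2$ and $T\ge1$, and write $[n]=\{1,\dots,n\}$. In round $t\in[T]$ the adversary fixes a vector $\boldsymbol\ell_t\in[0,1]^K$, which may depend on the earlier moves of both sides. The player chooses an arm $I_t$ using its earlier observations and private random bits, and observes only $\ell_{t,I_t}$. Its total loss is $L=\sum_{t=1}^T\ell_{t,I_t}$. In every play of the game, some arm must have loss $0$ in all rounds.

The bound of [5] is expressed through
$$
F(n,N,k)=\frac{n+\binom{N-1}{k-1}-1}{n+\binom Nk-1}\qquad(n\ge1,\ 1\le k<N).
$$
A *division* consists of positive integers $n_1,\dots,n_m$ with sum $T$ and positive integers $k_1,\dots,k_m$ with sum $K-1$. Put $N_i=K-\sum_{j<i}k_j$, so that $N_i>k_i$, and let
$$
\Phi(K,T)=\max_{\text{divisions}}\ \sum_{i=1}^mF(n_i,N_i,k_i).
$$
The main theorem of [5] (Theorem 6 there, with $n_i=t_i-t_{i-1}$) says that RepeatW&S forces $\mathbb E[L]\ge\Phi(K,T)$ against every player. The explicit bounds of that paper, including $K-1-O(1/T)$, are lower estimates of $\Phi(K,T)$.

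## 3 Adversary's Strategy

Our adversary is Algorithm 1. It deals $K$ cards at the start and $T-1$ more during the game, which exactly uses up its deck.

**Algorithm 1.** Shuffle&Deal$[K,T]$

```
initialize: take K−1 cards marked 1 and T cards marked 0
            shuffle them uniformly
            deal one card face down onto each arm

for t = 1, ..., T do
    the loss of each arm is the number on its current card
    observe the player's choice I_t
    discard the card on arm I_t
    if t < T then deal the next card face down onto arm I_t
end
```

*Example 1.* Let $K=2$, so that one of the $T+1$ cards is marked 1. A player who stays on one arm until it sees a loss escapes only if this card is the one first dealt to the other arm. Its expected loss is $T/(T+1)$. By Theorem 3 below, every other player has the same expected loss.

## 4 Lower Loss Bound

Regard the cards as distinct, and let $C_t$ be the card discarded in round $t$. The player's loss in that round is the number on $C_t$.

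**Lemma 2.** *For any player, $C_1,\dots,C_T$ is a uniform sample without replacement from the deck.*

*Proof.* Fix the player's random bits and condition on $C_1,\dots,C_{t-1}$. These cards determine the player's observations so far, and hence $I_1,\dots,I_t$. The choices in turn determine the distinct positions $j_1,\dots,j_t$ of $C_1,\dots,C_t$ in the shuffled deck. The conditioning event says exactly that positions $j_1,\dots,j_{t-1}$ hold the given cards. So the card in position $j_t$ is uniform among the remaining cards. □

**Theorem 3.** *Shuffle&Deal$[K,T]$ always leaves an arm lossless, and against any player*
$$
\mathbb E[L]=\frac{(K-1)T}{T+K-1}=K-1-\frac{(K-1)^2}{T+K-1}.\tag{1}
$$

*Proof.* Each card is dealt to only one arm, so some arm never receives any of the $K-1$ cards marked 1. By Lemma 2, each of $C_1,\dots,C_T$ is marked 1 with probability $(K-1)/(T+K-1)$. □

*Remark 4.* The adversary of [5] has nondecreasing loss vectors and is deterministic once the player's strategy is given. Both properties can be arranged here. First, keep an arm's loss at 1 from the moment it receives a card marked 1. The discarded cards still determine the observations, so Lemma 2 holds as before. The loss in round $t$ is at least the number on $C_t$, so (1) remains a lower bound. Second, for a given player, fix an order of the deck whose expected loss is at least the average over all orders.

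For $\alpha$ lossless arms, mark only $K-\alpha$ of the $T+K-1$ cards with 1. The same proof gives $\mathbb E[L]=(K-\alpha)T/(T+K-1)=K-\alpha-O(1/T)$, the order of the lower bound in [6].

**Corollary 5.** *For all $K\ge2$ and $T\ge1$, Shuffle&Deal$[K,T]$ forces $\mathbb E[L]\ge\Phi(K,T)$ against any player.*

*Proof.* We have $F(n,N,k)\le nk/(n+k)$. For $n=1$ or $k=1$ this follows from $N>k$, since $F(1,N,k)=k/N$ and $F(n,N,1)=n/(n+N-1)$. For $n,k\ge2$ it follows from $F\le1\le nk/(n+k)$. By the Cauchy–Schwarz inequality, every division therefore satisfies
$$
\sum_iF(n_i,N_i,k_i)\le\sum_i\Bigl(k_i-\frac{k_i^2}{n_i+k_i}\Bigr)\le K-1-\frac{(K-1)^2}{T+K-1}.\qquad\square
$$

This completes the proof of the lower bound for the game. The rest of the section is needed only for the assertion that RepeatW&S itself forces $\Phi(K,T)$.

RepeatW&S takes a division attaining $\Phi(K,T)$ and plays periods of lengths $n_1,\dots,n_m$. Consider a period with parameters $(n,N,k)=(n_i,N_i,k_i)$, and number its rounds $1,\dots,n$. Let $S$ be the set of $N$ arms that are lossless at its start, and put $B_s=([K]\setminus S)\cup s$ for each $k$-subset $s$ of $S$. Before a switching round $c\in[n]$, the arms outside $S$ have loss 1. From round $c$ on, the arms in $B_s$ have loss 1. All other losses are 0. The adversary chooses $c$ at the start of the period and $s$ at the start of round $c$, so as to maximize the probability that the player incurs a loss in rounds $c,\dots,n$.

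**Lemma 6.** *For any player and any history before the period, the expected loss in the period is at least $F(n,N,k)$.*

*Proof.* Condition on the history. Let $J_1,\dots,J_n$ be the arms the player would choose if the adversary never switched. A switch is invisible until the player next chooses an arm of $B_s$. Hence the probability that the player incurs no loss from the switch on is
$$
q=\min_{c\in[n]}\mathbb E[Q_c],\qquad\text{where }Q_c=\min_sP\{J_c,\dots,J_n\notin B_s\mid J_1,\dots,J_{c-1}\}.
$$

Let $\sigma$ be a uniform $k$-subset of $S$, independent of $J_1,\dots,J_n$. Every fixed arm lies in $B_\sigma$ with probability at least $\rho=k/N$. Let $\tau$ be the last $t$ with $J_t\in B_\sigma$, or $0$ if there is none. Then $P\{\tau=0\}\ge Q_1\ge q$ and $P\{\tau=n\}\ge\rho$. For $0<t<n$, conditioning on $\sigma,J_1,\dots,J_t$ gives
$$
P\{\tau=t\}\ge\mathbb E\bigl[\mathbb 1\{J_t\in B_\sigma\}\,Q_{t+1}\bigr]\ge\rho\,\mathbb E[Q_{t+1}]\ge\rho q.
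$$
Summing over the values of $\tau$ yields $1\ge q+(n-1)\rho q+\rho$. Since $\rho\binom Nk=\binom{N-1}{k-1}\ge1$,
$$
q\le\frac{1-\rho}{1+(n-1)\rho}\le\frac{1-\rho}{1+(n-1)/\binom Nk}=1-F(n,N,k).
$$
The expected loss in the period is at least $1-q$. □

Adding over the periods gives the main theorem of [5] in its original form.

**Theorem 7.** *RepeatW&S$[K,T]$ forces $\mathbb E[L]\ge\Phi(K,T)$ against any player.*

The explicit $K-1-O(1/T)$ bound of [5, Corollary 8] also follows without Lagrange multipliers.

**Corollary 8.** *If $T\ge K(K-1)/2$, then both adversaries force*
$$
\mathbb E[L]\ge K-1-\frac{K(K-1)^2\bigl(2T+(K-1)(K+4)\bigr)}{\bigl(2T+K(K-1)\bigr)^2}.\tag{2}
$$

*Proof.* Let $x=T/(K-1)+K/2$, so that $x\ge K$. Write the integer $(K-1)x$ as a sum of integers $d_1,\dots,d_{K-1}\ge\lfloor x\rfloor$. Then $k_i=1$ and $n_{K-j}=d_j-j$, for $i,j\in[K-1]$, form a division with $N_{K-j}=j+1$. Thus
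$$
K-1-\Phi(K,T)\le\sum_{j=1}^{K-1}\frac j{d_j}\le\frac{K(K-1)}{2(x-1)}\le\frac{K(K-1)(x+2)}{2x^2},
$$
where the last step uses $x\ge2$. The right-hand side equals the fraction in (2). Now apply Corollary 5 or Theorem 7. □

## 5 Concluding Remark

The lower bound $K-1-O(1/T)$ reduces to the mean of a sample drawn without replacement. The adversary that achieves it is the same for all players and replaces one card per round. It also comes closer to the trivial upper bound $K-1$. For fixed $K$ and large $T$, the gap is asymptotic to $(K-1)^2/T$ in (1), against $K(K-1)^2/(2T)$ in (2). We do not claim that Shuffle&Deal is a minimax strategy.
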